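# The Cost of Gray-Level Accuracy in Single-Site Stochastic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is annealing with an energy that changes during the run. Its known guarantees only reproduce the convergence speed exponent of simulated annealing (SA), although it does far better in reconstruction experiments. We quantify the gain for least-squares energies with the 0-1 potential, single-site updates, and a small gray-level step $1/L$. A run fails if it ends $r$ or more levels away from the continuous minimizer, which is assumed unique, with its movable regions strictly inside the gray range. Let $r^3\leqslant L$. If the minimizer has a movable region and no isolated pixel, the exponent of SA is $O(r^2/L^2)$. A suitable Lorentzian potential gives exponent $\Omega(r^3/L)$, provided that $r$ exceeds a constant or the minimizer lies on the grid. Our main result is that this order is optimal in the worst case. On a fixed three-pixel problem with even $L\geqslant 8r^3$, every algorithm with monotone cooling, uniformly positive single-site proposals, and a nondecreasing sequence of subquadratic potentials fails with probability at least $N^{-70r^3/L}$ for large horizons $N$. For exact minimization the potentials need not be subquadratic: on this problem, such continuation raises the exponent from $O(L^{-2})$ to order $L^{-1}$, and no further.

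**Key words.** stochastic continuation, simulated annealing, lower bounds, Potts model, quantization, signal reconstruction

**AMS subject classifications.** 60J10, 65C05, 90C27, 94A08

## 1. Introduction.

### 1.1. Background.

The best monotone cooling schedules make SA fail with probability $N^{-1/D+o(1)}$ after $N$ steps, where $D$ is the difficulty of the energy landscape [3, 5, 15]. Deterministic continuation [2, 9] takes another route and follows a local minimum through a sequence of relaxed energies. SC combines the two ideas.

Annealing with a time-dependent energy was analyzed under logarithmic cooling in [7, 10] and at finite horizon in [12]. Robini and Magnin [13] also let the proposals vary. They proved that every exponent below $1/D$ remains attainable when the energies and proposals converge, and Robini and Reissman [14] developed this theory further. Joint annealing of a temperature and a smoothing parameter has recently been studied for sampling-based methods in continuous space [16].

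The SC theorems show that continuation loses nothing. The experiments in [13] suggest much more. For the 0-1 potential, SA stalls in poor minima, whereas SC with Lorentzian potentials comes close to the test object. This leaves two questions. By how much can a relaxed potential improve the exponent? And could a better continuation sequence improve it further?

### 1.2. Contributions of this paper.

We answer both questions in terms of the gray-level step $1/L$ and the tolerance $\varepsilon=r/L$, with the reconstruction problem held fixed.

**1.2.1. The gain.** Consider a problem that is regular in the sense of section 2.1. If its minimizer has a movable region and no isolated pixel, then single-site SA has exponent $O(\varepsilon^2)$, and the guarantee $1/D$ of [13] is $O(L^{-2})$ (Theorem 3.1). A Lorentzian potential of width comparable to $\sqrt\varepsilon$ has exponent $\Omega(\varepsilon^3L^2)$ for $C/L\leqslant\varepsilon\leqslant L^{-2/3}$, and down to $\varepsilon=1/L$ if the minimizer lies on the grid (Theorem 3.3). Thus, at a given tolerance, a finer grid improves the guarantee. About $\varepsilon^{-3/2}$ levels make the exponent independent of $\varepsilon$.

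**1.2.2. The limit.** This gain is obtained with a single relaxed energy. One might hope to do better by locating the solution with a soft potential and then hardening it. Theorem 4.1 shows that, on a three-pixel problem, the exponent remains $O(\varepsilon^3L^2)$. The theorem covers all monotone cooling schedules, all nondecreasing sequences of subquadratic potentials, and all uniformly positive single-site proposals. These may depend on time, on the horizon, and on the data. For exact minimization, the growth restriction on the potentials disappears.

The proofs build on known ideas. Lemma 2.1 is an elementary estimate of Freidlin–Wentzell type [6, 5]. Looking at the last period in which a trap can be left is the method of [8, 3, 15]. The example is suggested by Nikolova's observation [11] that exactly flat regions come from potentials that are steep at zero.

### 1.3. Outline.

Section 2 sets up the problem and proves an occupation estimate. Section 3 compares the 0-1 and Lorentzian potentials, section 4 presents the lower bound, and section 5 concludes. The two longer proofs are in the appendices.

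## 2. Stochastic continuation at finite resolution.

**2.1. The reconstruction problem.** Let $\mathcal C$ be a collection of 2-subsets of $[\![0,K]\!]$, called cliques. For $x\in\mathbb R^K$ and $c=\{k,l\}$ with $k>l$, put $\mathcal D_cx=x_k-x_l$, where $x_0=0$ is a fixed boundary value. A *potential* is a nondecreasing map $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. Given a linear map $\mathcal H$, data $d$, and $\lambda>0$, set

$$U^\phi(x)=\mathcal J(x)+\lambda\sum_{c\in\mathcal C}\phi(|\mathcal D_cx|),\qquad \mathcal J(x)=\|\mathcal Hx-d\|^2 .$$

The target energy $U$ corresponds to the 0-1 potential $\phi(t)=\mathbb 1_{\{t>0\}}$. It is lower semicontinuous.

Suppose that $U$ has a unique minimizer $x^*$ on $[0,1]^K$, and let $\mathcal F=\{c\,|\,\mathcal D_cx^*=0\}$. The *regions* are the connected components of the graph $([\![0,K]\!],\mathcal F)$. A region is *movable* if it does not contain $0$. A pixel is *isolated* if it belongs to no clique of $\mathcal F$. We call the problem *regular* if $x^*$ is unique and its values on the movable regions lie in $(0,1)$. The map $\mathcal H$ need not be injective.

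Let $V=\{u\,|\,\mathcal D_cu=0\ \forall c\in\mathcal F\}$. For a regular problem and small $u\in V$, the point $x^*+u$ lies in $[0,1]^K$ and has the same jumps as $x^*$. Hence $\nabla\mathcal J(x^*)$ is orthogonal to $V$, and

$$U(x^*+u)=U(x^*)+\|\mathcal Hu\|^2 .\tag{2.1}$$

By uniqueness, $\mathcal H$ is injective on $V$.

**2.2. The algorithms.** The state space is $E=\{0,1/L,\dots,1\}^K$. Two states are *adjacent* if they differ at exactly one pixel, and paths refer to this adjacency. Let $q$ be the proposal that chooses a pixel and a level uniformly. For adjacent states,

$$q(x,y)=\gamma:=\frac1{K(L+1)} .$$

An *SC algorithm* specifies, for each horizon $N$, a sequence $(\beta_n,\phi_n,q_n)_{1\leqslant n\leqslant N}$ such that

(i) $0\leqslant\beta_1\leqslant\dots\leqslant\beta_N<+\infty$;

(ii) $\phi_1\leqslant\dots\leqslant\phi_N$ are potentials;

(iii) $q_n$ is a Markov matrix that changes at most one pixel, and $q_n\geqslant\vartheta q$ for some $\vartheta>0$ independent of $n$ and $N$.

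The chain moves from $x$ to $y\neq x$ at step $n$ with probability

$$Q_n(x,y)=q_n(x,y)\exp\bigl(-\beta_n(U^{\phi_n}(y)-U^{\phi_n}(x))^+\bigr).$$

By SA we mean the case where $q_n=q$ and $U^{\phi_n}=U$. Condition (iii) admits mixtures of $q$ with neighbor-copying moves, as in [13, section 3.2]. The potentials may depend on the horizon, as they do in [13, (3.3)], and the last one need not be the 0-1 potential.

For an integer $r\geqslant1$, define

$$\mathcal M_r(N)=\max_{x\in E}\mathrm P\bigl(\|X_N-x^*\|_\infty\geqslant r/L\,\big|\,X_0=x\bigr).$$

The *exponent* of the algorithm is $\limsup_N-\ln\mathcal M_r(N)/\ln N$. If $x^*\in E$, then $\mathcal M_1$ is the convergence measure of [13].

**2.3. An occupation estimate.** For $W:E\to\mathbb R$, let $h(x,z)$ be the minimum, over paths from $x$ to $z$, of the largest value of $W$ on the path. For $\theta\geqslant0$, put

$$R_\theta(x)=\min_{z\in E}\max\{h(x,z),\,W(z)+\theta\}.$$

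Informally, this is the highest level visited from $x$ in $\mathrm e^{b\theta}$ steps at inverse temperature $b$. Note that $W(x)\leqslant R_\theta(x)\leqslant W(x)+\theta$.

**Lemma 2.1.** *Let $b>0$ and $\Gamma\geqslant1$. Consider a possibly inhomogeneous Markov chain started at $x$ whose off-diagonal transition probabilities lie between $\Gamma^{-1}$ and $\Gamma$ times $q(y,y')\mathrm e^{-b(W(y')-W(y))^+}$. If $T\leqslant2\mathrm e^{b\theta}$, then for every $y$,*

$$G(y):=\sum_{n=0}^{T-1}\mathrm P(X_n=y)\leqslant\gamma^{-1}|E|\,\Gamma^{2|E|}\,\mathrm e^{b(R_\theta(x)-W(y))}.$$

*Proof.* Let $z$ attain $R=R_\theta(x)$. Put $\rho(y)=G(y)\mathrm e^{bW(y)}$, and list the states so that $\rho(y_1)\geqslant\rho(y_2)\geqslant\cdots$. If $z=y_m$, then $\rho(y_m)\leqslant2\mathrm e^{bR}\leqslant\gamma^{-1}\mathrm e^{bR}$. For $k<m$, let $A=\{y_1,\dots,y_k\}$ and

$$S=\sum_{y\in A,\ y'\notin A}q(y,y')\,\mathrm e^{-b\max\{W(y),W(y')\}}>0 .$$

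In $T$ steps, the expected number of exits from $A$ is at least $\Gamma^{-1}\rho(y_k)S$, and the expected number of entrances is at most $\Gamma\rho(y_{k+1})S$. Exits exceed entrances by at most $\mathbb 1_{\{x\in A\}}$. If $x\in A$, an optimal path from $x$ to $z$ leaves $A$, so $S\geqslant\gamma\mathrm e^{-bR}$. In either case,

$$\rho(y_k)\leqslant\Gamma^2\rho(y_{k+1})+\Gamma\gamma^{-1}\mathrm e^{bR}.$$

Iterating from $k=m-1$ down to $k=1$ gives the result. ∎

## 3. Annealing versus relaxation.

**3.1. The 0-1 potential.** Shifting a region by $\varepsilon$ changes $U$ by $O(\varepsilon^2)$, but the first single-site move of the shift has a fixed cost. Recall that $D$ is the maximum, over states $x$ that do not minimize $U$ on $E$, of the barrier from $x$ to a ground state divided by $U(x)-\min_EU$.

**Theorem 3.1.** *Consider a regular problem with a movable region and no isolated pixel. There is a constant $C$, depending only on the problem, such that if $L\geqslant Cr$, every SA algorithm satisfies*

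$$\mathcal M_r(N)\geqslant\frac1{2|E|}\,(2N)^{-Cr^2/L^2}\qquad\text{for all }N.$$

*Moreover, $D\geqslant L^2/C$ for $L\geqslant C$.*

*Proof.* Near $x^*$, a point outside $V$ has all the jumps of $x^*$ and at least one more. Away from $x^*$, semicontinuity and uniqueness keep $U-U(x^*)$ bounded away from zero. So there is $w>0$ with $U\geqslant U(x^*)+2w$ on $[0,1]^K\setminus V$.

Define $y^{(r)}\in V\cap E$ by rounding up the values of $x^*$ on the movable regions and adding $r/L$. Then $r/L\leqslant\|y^{(r)}-x^*\|_\infty\leqslant2r/L$. For small $r/L$, (2.1) gives

$$U(y^{(r)})-U(x^*)\leqslant C'r^2/L^2\leqslant w .$$

Since no pixel is isolated, every move from $y^{(r)}$ leaves $V$, and so raises $U$ by at least $w$.

Let $m_n=\mathrm e^{-\beta_n(U-U(x^*))}$ and $m_0=1$. We have $m_nQ_n=m_n\leqslant m_{n-1}$. By induction, a uniform start gives $\mathrm P(X_n=y)\geqslant m_n(y)/|E|$. Let $n$ be the last index with $\beta_n\leqslant\ln(2N)/w$, or $0$ if there is none. At time $n$ the chain is at $y^{(r)}$ with probability at least $|E|^{-1}(2N)^{-C'r^2/(wL^2)}$. It then stays there with probability at least $1/2$.

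Finally, $y^{(1)},y^{(2)},y^{(3)}$ are collinear. By (2.1) and strict convexity, one of them is not a ground state. Its barrier is at least $w$ and its excess energy is at most $9C'/L^2$. ∎

**3.2. The Lorentzian potential.** Let $\phi_\Delta(t)=t^2/(t^2+\Delta^2)$, the family used in the experiments of [13]. Put $W=U^{\phi_\Delta}$, let $g$ minimize $W$ on $E$, and write $\mathcal E=W-W(g)$. Let $\varrho\leqslant1/(2L)$ be the sup-norm distance from $x^*$ to $E$.

**Proposition 3.2.** *For a regular problem, there are $C_1\geqslant1$ and $\Delta_0>0$ such that the following hold whenever $L^{-2/3}\leqslant\Delta\leqslant\Delta_0$ and $x\in E$.*

(a) *If $\mathcal E(x)\leqslant\Delta^4$, then $\|x-x^*\|_\infty\leqslant C_1(\Delta^2+\varrho)$.*

(b) *There is a path from $x$ to $g$ along which $\mathcal E\leqslant C_1\bigl(\mathcal E(x)+(L\Delta)^{-2}\bigr)$.*

*Proof.* See Appendix A. ∎

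Thus the relaxation has bias $O(\Delta^2)$, while the grid creates barriers of height $O((L\Delta)^{-2})$. Taking $\Delta^2$ of order $\varepsilon$, we must resolve energy differences $\varepsilon^2$ across barriers $1/(\varepsilon L^2)$. Their ratio is $\varepsilon^3L^2=r^3/L$.

**Theorem 3.3.** *For a regular problem, there is a constant $C$ with the following property. Assume that $L\geqslant C$, that $r^3\leqslant L$, and that either $r\geqslant C$ or $x^*\in E$. Take $q_n=q$ and $\phi_n=\phi_\Delta$ with $\Delta^2=r/(3C_1L)$. Then, for every $N$, some piecewise-constant exponential cooling schedule gives*

$$\mathcal M_r(N)\leqslant CL^{3K+2}\,N^{-r^3/(CL)} .$$

*Proof.* Proposition 3.2 applies for large $L$. If $r\geqslant C_1$ or $\varrho=0$, then $C_1(\Delta^2+\varrho)<r/L$. By (a), it is therefore enough to end with $\mathcal E\leqslant\Delta^4$. Put

$$\alpha=\frac{r^3}{C_1(2+27C_1^3)L}\leqslant1 .$$

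Since $L^{-2}\Delta^{-6}=27C_1^3L/r^3$, part (b) shows that for $w\geqslant\Delta^4$, every state with $\mathcal E\leqslant2w$ is joined to $g$ by a path on which $\mathcal E\leqslant w/\alpha$.

Let $w_k=2^{\nu-k}\Delta^4$, where $\nu=O(\ln L)$ is the least positive integer for which $w_0\geqslant\max\mathcal E$. The claim is trivial for $N<2\nu$. Otherwise let $T=\lfloor N/\nu\rfloor$. Stage $k\in[\![1,\nu]\!]$ consists of $T$ steps at inverse temperature $b=\alpha\ln T/w_k$. Any leftover steps are made first, at the temperature of stage 1.

Suppose that stage $k$ starts at $x$ with $\mathcal E(x)\leqslant w_{k-1}$, and let $Q$ be its transition matrix. Apply Lemma 2.1 to $\mathcal E$ with $\Gamma=1$ and $\theta=w_k/\alpha$. Here $T=\mathrm e^{b\theta}$ and $R_\theta(x)\leqslant\theta$, so

$$G(y')\leqslant\gamma^{-1}|E|\,T\mathrm e^{-b\mathcal E(y')}.$$

Reversibility gives $Q^t(y',y)\leqslant\mathrm e^{b(\mathcal E(y')-\mathcal E(y))}$ for all $t$. Hence

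$$Q^T(x,y)=\frac1T\sum_{s<T}\sum_{y'}Q^s(x,y')Q^{T-s}(y',y)\leqslant\gamma^{-1}|E|^2\mathrm e^{-b\mathcal E(y)} .$$

The stage thus ends with $\mathcal E>w_k$ with probability at most $\gamma^{-1}|E|^3T^{-\alpha}$. Summing over the stages gives $\mathcal M_r(N)\leqslant2\nu^2\gamma^{-1}|E|^3N^{-\alpha}$. ∎

*Remark* 1. For small $\varepsilon$, take $r=\lceil\varepsilon^{-1/2}\rceil$ and $L=r^3$. Then accuracy $\varepsilon$ is reached with failure probability $p$ in a number of steps polynomial in $1/\varepsilon$ and $1/p$. The degree depends on the problem, including $K$.

*Remark* 2. There is no conflict with the optimality of $1/D$ for SA, because $\Delta$ does not tend to zero as $N$ grows. Theorem 2.2 of [13] instead assumes a fixed family of energies converging to $U$. Theorem 3.3 measures what is gained by giving up that assumption.

## 4. A limit on monotone continuation.

Take $K=3$, $\mathcal C=\{\{1,2\},\{0,3\}\}$, and

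$$U^\phi(x)=(x_1+x_3-\tfrac12)^2+(x_2+x_3-\tfrac12)^2+(x_3-2)^2+4\phi(|x_1-x_2|)+4\phi(x_3).\tag{4.1}$$

If $x_1=x_2$ and $x_3=0$, then $U(x)=4+2(x_1-\frac12)^2$. Otherwise $U(x)\geqslant5$. So the problem is regular, with $x^*=(\frac12,\frac12,0)$. It has one movable region and no isolated pixel, and $x^*\in E$ for even $L$. Both theorems of section 3 apply to it.

Call a potential *subquadratic up to $r$ levels* if $t\mapsto\phi(t/L)/t^2$ is nonincreasing on $[\![1,r]\!]$. Lorentzian, Leclerc [9], truncated quadratic, and concave potentials have this property for every $r$. For $r=1$, every potential has it.

**Theorem 4.1.** *Consider problem* (4.1) *with $L$ even and $L\geqslant8r^3$. Every SC algorithm satisfying* (i)–(iii) *whose potentials are subquadratic up to $r$ levels has*

$$\mathcal M_r(N)\geqslant N^{-70r^3/L}\qquad\text{for all sufficiently large }N .$$

*In particular, for even $L\geqslant 8$, every algorithm satisfying* (i)–(iii) *has $\mathcal M_1(N)\geqslant N^{-70/L}$ for large $N$.*

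*Proof.* See Appendix B. ∎

Together with Theorem 3.3, this shows that the best exponent in this class is $\Theta(r^3/L)$ for problem (4.1) and large even $L$.

The mechanism is as follows. While $\phi(1/L)$ is small, $x_3$ rises by at least $r$ levels and pushes the pair $(x_1,x_2)$ at least $r$ levels too low. Once $\phi(1/L)$ is large enough to remove this bias, it also pins the pair. A temperature high enough to release the pair then carries it back to the wrong levels with appreciable probability.

*Remark* 3. The growth condition cannot be dropped for $r\geqslant2$. Take $\phi(t)=\mathbb 1_{\{t>1/L\}}$ and $z=x^*+(-1,-1,1)/L$. Every state other than $z$ has a strictly downhill move:

- If $x_3\neq z_3$, set $x_3=z_3$.
- Otherwise, if $x_1\neq x_2$, copy the value nearer to $z_1$ to the other pixel.
- Otherwise, move $x_1$ one level toward $z_1$.

With $\beta_n=N$, the measure $\mathcal M_2(N)$ therefore decays exponentially. The bound on $\mathcal M_1$ still applies.

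*Remark* 4. Theorem 4.1 concerns the final state of the chain on one problem, and other problems may be easier. It does not cover reheating, multisite moves, a different potential for each clique, or nonlinear transformations of the whole energy as in [1, 4].

## 5. Conclusion.

Under the assumptions of section 3, relaxing the 0-1 potential improves the exponent of single-site annealing by a factor of order at least $rL$. On problem (4.1), no monotone subquadratic continuation improves the resulting order $r^3/L$, even with time-dependent proposals satisfying (iii). For exact minimization, the same holds for all potentials. A better general guarantee therefore needs something outside this class, such as the options in Remark 4.

## Appendix A. Proof of Proposition 3.2.

Here $a$ and $C$ denote positive constants depending only on the problem, and $\Delta$ is small. We use $1/L\leqslant\Delta^{3/2}$ throughout. Put

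$$|\xi|_{\mathcal F}^2=\sum_{c\in\mathcal F}(\mathcal D_c\xi)^2,\qquad\|\xi\|_\Delta^2=\|\xi\|^2+\Delta^{-2}|\xi|_{\mathcal F}^2 .$$

*Step* 1: *localization.* Choose $\sigma>0$ so that on the ball $\|x-x^*\|_\infty\leqslant\sigma$, the pixels of movable regions stay in $(0,1)$, $|\mathcal D_cx|\geqslant\sigma$ for $c\notin\mathcal F$, and $|\mathcal J(x)-\mathcal J(x^*)|\leqslant\lambda/40$. On this ball,

$$W=\mathcal J+\lambda\sum_{c\in\mathcal F}\phi_\Delta(|\mathcal D_c\,\cdot|)+\lambda|\mathcal C\setminus\mathcal F|-\Delta^2\chi,\tag{A.1}$$

where $\chi(x)=\lambda\sum_{c\notin\mathcal F}(\Delta^2+(\mathcal D_cx)^2)^{-1}$. The function $\chi$ and its first two derivatives are bounded uniformly in $\Delta$. Define the convex sets

$$\mathcal K_s=\Bigl\{x\ \Big|\ \|x-x^*\|_\infty\leqslant s\sigma,\ |\mathcal D_cx|\leqslant s\Delta/2\ \ \forall c\in\mathcal F\Bigr\}.$$

Choose $w\in(0,\lambda/40]$ such that $U>U(x^*)+w$ on the compact set $\{x\in[0,1]^K\,|\,\|x-x^*\|_\infty\geqslant\sigma/2\}$. As $\Delta$ decreases to $0$, the continuous functions $W$ increase to $U$. By compactness, $W>U(x^*)+w$ on this set for small $\Delta$. Inside the ball, if $|\mathcal D_cx|>\Delta/4$ for some $c\in\mathcal F$, then (A.1) gives

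$$W(x)\geqslant U(x^*)-\lambda/40+\lambda/17-C\Delta^2>U(x^*)+w .$$

Therefore

$$x\in[0,1]^K,\quad W(x)\leqslant U(x^*)+w\quad\Longrightarrow\quad x\in\mathcal K_{1/2}.\tag{A.2}$$

*Step* 2: *convexity.* On $[0,\Delta/2]$ we have $1/4\leqslant\Delta^2\phi_\Delta''\leqslant2$. The form $\|\mathcal H\xi\|^2+|\xi|_{\mathcal F}^2$ is positive definite, since $\mathcal H$ is injective on $V$. So

$$a\|\xi\|_\Delta^2\leqslant\langle\xi,\nabla^2W(x)\xi\rangle\leqslant C\|\xi\|_\Delta^2\qquad(x\in\mathcal K_1).\tag{A.3}$$

Let $x^\circ\in V\cap E$ be obtained by rounding $x^*$ to the nearest levels, with a fixed rule for ties. By (A.1) and the orthogonality of $\nabla\mathcal J(x^*)$ to $V$,

$$W(g)\leqslant W(x^\circ)\leqslant W(x^*)+C\Delta^3\leqslant U(x^*)+C\Delta^3 .\tag{A.4}$$

*Step* 3: *proof of* (a). Let $\mathcal E(x)\leqslant\Delta^4$ and $\xi=x-x^*$. By (A.4) and (A.2), $W(x)\leqslant W(x^*)+\Delta^2$ and $x\in\mathcal K_{1/2}$. The same orthogonality gives

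$$|\langle\nabla W(x^*),\xi\rangle|\leqslant C|\xi|_{\mathcal F}+C\Delta^2\|\xi\|\leqslant C\Delta\|\xi\|_\Delta .$$

By (A.3), $a\|\xi\|_\Delta^2-C\Delta\|\xi\|_\Delta\leqslant\Delta^2$. Hence $\|\xi\|_\Delta\leqslant C\Delta$, and so $|x|_{\mathcal F}\leqslant C\Delta^2$.

Pick one pixel in each movable region. Let $u\in V$ agree with $x-x^\circ$ at these pixels, and put $\tilde x=x-u$. Then $\tilde x-x^\circ$ vanishes at one site of every region, counting site $0$, and its differences along $\mathcal F$ are $O(\Delta^2)$. Thus $\|\tilde x-x^*\|\leqslant C(\Delta^2+\varrho)$. Only movable regions have been shifted, by whole levels, so $\tilde x\in E$.

The sums over $\mathcal F$ in (A.1) are equal at $x$ and $\tilde x$, and $\langle\nabla\mathcal J(x^*),u\rangle=0$. Consequently,

$$\Delta^4\geqslant W(x)-W(\tilde x)\geqslant a\|u\|^2-C(\Delta^2+\varrho)\|u\| .$$

This gives $\|u\|\leqslant C(\Delta^2+\varrho)$, and (a) follows.

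*Step* 4: *proof of* (b). If $W(x)>U(x^*)+w$, then $\mathcal E(x)\geqslant w/2$ by (A.4), and any path will do because $W$ is uniformly bounded. Otherwise $x$, $g$, and a minimizer $\bar x$ of $W$ on $[0,1]^K$ all lie in $\mathcal K_{1/2}$. Put

$$\ell(y)=\sum_k\partial_kW(\bar x)(y_k-\bar x_k).$$

By optimality of $\bar x$, each term is nonnegative on $[0,1]^K$, and vanishes identically unless $\bar x_k\in\{0,1\}$. By (A.3), $W(y)-W(\bar x)$ lies between two positive constant multiples of $\ell(y)+\|y-\bar x\|_\Delta^2$ on $\mathcal K_1\cap[0,1]^K$. Rounding $\bar x$ gives a state in $\mathcal K_1$ with $\ell=0$, so

$$0\leqslant W(g)-W(\bar x)\leqslant C(L\Delta)^{-2}.\tag{A.5}$$

Now round the points of the segment from $x$ to $g$, making simultaneous changes one pixel at a time. Each state $y$ of the resulting path is within $1/L$ of the segment in sup norm, hence in $\mathcal K_1$, and each $y_k$ lies between $x_k$ and $g_k$. Therefore

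$$\ell(y)\leqslant\ell(x)+\ell(g),\qquad\|y-\bar x\|_\Delta\leqslant\|x-\bar x\|_\Delta+\|g-\bar x\|_\Delta+C/(L\Delta).$$

Since $W(g)\leqslant W(x)$, we get $W(y)-W(\bar x)\leqslant C\bigl(W(x)-W(\bar x)+(L\Delta)^{-2}\bigr)$. With (A.5), this proves (b). ∎

## Appendix B. Proof of Theorem 4.1.

Write $x=(\frac12+\frac iL,\frac12+\frac jL,\frac vL)$ with integers $|i|,|j|\leqslant L/2$ and $0\leqslant v\leqslant L$. Multiply the energies by $L^2$ and divide the inverse temperatures by $L^2$. The energy at step $n$ becomes

$$W_n(i,j,v)=(i+v)^2+(j+v)^2+(v-2L)^2+\psi_n(|i-j|)+\psi_n(v),$$

where $\psi_n(t)=4L^2\phi_n(t/L)$. It is nondecreasing in $n$ and takes values in $[0,\omega]$, with $\omega=17L^2$. Let

$$B_k=\{(i,j,v)\,|\,\max\{i,j\}\leqslant k\}.$$

We bound from below the probability of ending in $B_{-r}$, where every state is a failure.

Put $\delta=\vartheta\gamma$. Staying in place has probability at least $\delta$, and so does any move that does not raise $W_n$. The letter $a$ denotes positive constants depending only on $L$, $r$, and $\vartheta$, and $N$ is large in terms of these.

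**B.1. Phases.** Let $\eta=1/(32\omega|E|)$. Set aside the initial steps with $\beta_n<\eta\ln N$, and divide the others into consecutive *phases* as follows.

Denote the energy, potential, and inverse temperature at the first step of a phase by $W$, $\psi$, and $b$. The phase is *cold* if $b\geqslant\eta^{-1}\ln N$, and *warm* otherwise. It lasts as long as $W_n\leqslant W+\eta$ everywhere and, if it is warm, $\beta_n\leqslant(1+\eta)b$. By monotonicity, the number of phases is at most

$$|E|\omega/\eta+\log_{1+\eta}\eta^{-2}+2,$$

which does not depend on $N$. Within a phase, $R_\theta$ refers to $W$. In a warm phase, the hypothesis of Lemma 2.1 holds with

$$\Gamma=\delta^{-1}\mathrm e^{2\eta\omega b}=\delta^{-1}\mathrm e^{b/(16|E|)} .\tag{B.1}$$

**Lemma B.1.** *Let $0<s\leqslant(\ln N)/b$. Start the chain at $x$ and run it for $T\leqslant2\mathrm e^{bs}$ steps within a phase. With probability at least $1/2$, among its first $T$ positions,*

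(a) *none has $W>R_s(x)+1/4$, and*

(b) *fewer than $\mathrm e^{b(s-1/4)}$ have $W+s>R_s(x)+1/2$.*

*Proof.* In a warm phase, Lemma 2.1 and (B.1) bound the two expected counts by constant multiples of $\mathrm e^{-b/8}$ and $\mathrm e^{b(s-3/8)}$. Since $b\geqslant\eta\ln N$, Markov's inequality gives the claim.

In a cold phase, a step raises $W$ by more than $3\eta$ with probability at most $\mathrm e^{-2\eta b}\leqslant N^{-2}$. If no such step occurs, erasing loops from the trajectory shows that $W\leqslant W(x)+3\eta|E|$ throughout. This gives (a). It also makes the count in (b) zero, because $s\leqslant\eta$. ∎

**B.2. Retaining sets.** Let $\partial B$ be the set of states outside $B$ that are adjacent to $B$. Call $B$ *$\theta$-retaining* in a phase if each $y\in\partial B$ has an associated state $y^\flat\in B$ with two properties. First, $y^\flat$ is reached from $y$ in at most two moves that raise no energy $W_n$ of the phase. Second, for every $s\in(0,\theta]$ and every path $y=y_0,\dots,y_m$ outside $B$,

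$$R_s(y^\flat)\leqslant\max\Bigl\{\max_lW(y_l),\ W(y_m)+s\Bigr\}-1 .\tag{B.2}$$

**Lemma B.2.** *Let $B$ be $\theta$-retaining, with $\theta>0$. Suppose that the steps between times $n_0$ and $n_1$ belong to the phase and that $n_1-n_0\leqslant\mathrm e^{b\theta}$. Then $\mathrm P(X_{n_1}\in B\,|\,X_{n_0}=x)\geqslant a$ for all $x\in B$.*

*Proof.* We may assume that $\theta\leqslant(\ln N)/b\leqslant1/\eta$. Put $n_2=n_1-2$, and call a visit to $B$ during $[n_2,n_1]$ a *success*. After a success, the chain stays in place until $n_1$ with probability at least $\delta^2$.

For $0<s\leqslant\theta$, let $p(s,\ell)$ be the least probability of success given $X_n=x$, over all

$$n\in[n_0,n_1],\quad x\in B\qquad\text{with}\qquad n_2-n<\mathrm e^{bs},\quad R_s(x)\leqslant\ell .$$

An empty minimum is $1$. Define $p(s)$ likewise, for all $s\leqslant\theta$, without the condition on $R_s$. For $s\leqslant0$ we have $n\geqslant n_2$, so $p(s)=1$.

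Let $s>0$, and take an admissible pair $(n,x)$ with $n<n_2$. Suppose that the event of Lemma B.1 occurs for the positions at times $n,\dots,n_2$. Let $m$ be the last of these times with $W(X_m)+s\leqslant R_s(x)+1/2$, or $m=n$ if there is none. Then $n_2-m<\mathrm e^{b(s-1/4)}$. If $X_m\notin B$, then $m>n$, and the excursion outside $B$ containing time $m$ begins at some $y\in\partial B$. By (B.2), this state has $R_s(y^\flat)\leqslant\ell-1/2$.

Thus, with probability at least $1/2$, one of the following happens by time $n_2$:

- the chain is in $B$ at a time $m$ with $n_2-m<\mathrm e^{b(s-1/4)}$;
- the chain is at some $y\in\partial B$ with $R_s(y^\flat)\leqslant\ell-1/2$.

In the second case it reaches $y^\flat$ within two more steps with probability at least $\delta^2$. The Markov property at the first such time gives

$$p(s,\ell)\geqslant\tfrac12\min\bigl\{p(s-\tfrac14),\ \delta^2p(s,\ell-\tfrac12)\bigr\}.$$

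Since $R_s$ takes values in $[s,s+\omega]$, iteration in $\ell$ yields $p(s)\geqslant(\delta^2/2)^{2\omega+1}p(s-\frac14)$. At most $4/\eta+1$ iterations in $s$ then give $p(\theta)\geqslant a$. ∎

**B.3. Soft and hard potentials.** Call a phase *soft* if $\psi(1)\leqslant L/(2r)$, and *hard* otherwise.

**Lemma B.3.** *In a soft phase, $B_{-r}$ is $\theta$-retaining for every $\theta>0$.*

*Proof.* For $v<r$, subquadratic growth gives

$$\psi(r)-\psi(v)\leqslant\psi(r)(1-v^2/r^2)\leqslant\psi(1)(r^2-v^2)\leqslant L(r-v).$$

Using $i+j\leqslant L$ and $L\geqslant8r$, we obtain

$$W(i,j,r)-W(i,j,v)\leqslant(r-v)\bigl(2(i+j)+3(r+v)-4L+L\bigr)\leqslant-1 .$$

For $v\geqslant r$, lowering a coordinate $i>-r$ to $-r$ decreases $(i+v)^2$ by at least $1$. Also, truncating both $i$ and $j$ at $-r$ does not increase $|i-j|$. So the map

$$\Pi(i,j,v)=(\min\{i,-r\},\ \min\{j,-r\},\ \max\{v,r\})$$

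satisfies $W(\Pi y)\leqslant W(y)-1$ for all $y\notin B_{-r}$.

Set $y^\flat=\Pi y$. Since $\Pi$ acts coordinatewise, it maps paths to paths, possibly with repeated states. This gives (B.2). If $y\in\partial B_{-r}$, only one of $i,j$ exceeds $-r$. We reach $\Pi y$ by raising $v$ if necessary and then lowering that coordinate. Each move lowers $W$ by at least $1$, and hence lowers every $W_n$ of the phase. ∎

In a hard phase, let $\tau\in[\![1,r]\!]$ minimize $\psi(t)-2rt+t^2$, and put

$$\theta=\psi(\tau)-2r\tau+\tau^2-1 .\tag{B.3}$$

The assumption $L\geqslant8r^3$ gives

$$\theta\geqslant\psi(1)-r^2-1\geqslant\frac L{4r}\geqslant2r^2 .\tag{B.4}$$

The function $\psi(t)-2rt+t^2$ is nondecreasing for $t\geqslant r$, so it is at least $\theta+1$ for all $t\in[\![1,L]\!]$.

**Lemma B.4.** *In a hard phase, $B_k$ is $\theta$-retaining for every $k\geqslant-r$, with $\theta$ given by* (B.3).

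*Proof.* Let $y=(i,j,v)\in\partial B_k$. By symmetry, assume that $j\leqslant k<i$. First move $j$ to the point $j'$ of $[\![j,k]\!]$ closest to $-v$. This increases neither the data term nor $|i-j|$, so it raises no $W_n$. Moreover, $j'+v\geqslant-r$, since either $j'\geqslant-v$ or $j'=k$.

Next move $i$ to $j'$, reaching $y^\flat=(j',j',v)$. With $t=i-j'\geqslant1$, this changes $W$ by

$$-2t(j'+v)-t^2-\psi(t)\leqslant2rt-t^2-\psi(t)\leqslant-\theta-1 .$$

This move also lowers every $W_n$. For $s\leqslant\theta$, we get $R_s(y^\flat)\leqslant W(y^\flat)+s\leqslant W(y)-1$, which implies (B.2). ∎

**B.4. Long hard phases.**

**Lemma B.5.** *Suppose that a hard phase has more than $\mathrm e^{b\theta}$ steps. From any initial state, it ends in $B_{-r}$ with probability at least $aN^{-68r^3/L}$.*

*Proof.* We have $\mathrm e^{b\theta}<N$, so (B.4) gives $b\leqslant(4r/L)\ln N$. In particular, the phase is warm. Let $M=\lfloor\mathrm e^{b\theta}/(3L)\rfloor$, which is at least $\mathrm e^{b\theta}/(6L)$ for large $N$. We use only the last $3ML$ steps of the phase.

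Fix $k\in[\![-r+1,L/2]\!]$, and put $k'=\max\{k-\tau,-r\}$ and $s_k=2\tau(r-k')^+$. From any state of $B_k$, the chain can enter $B_{k'}$ in at most three moves. First make $i$ and $j$ equal to whichever of them is closer to $-v$, say $l$. This raises no $W_n$. If $l\leqslant k'$, we are done. Otherwise lower the two coordinates in turn to $l-\tau$, which is in range because $l-\tau>-2r$. By (B.3), (B.4), and $v\geqslant0$, the two increments of $W$ are at most

$$\tau^2-2\tau l+\psi(\tau)=\theta+1+2\tau(r-l)\leqslant\theta+s_k$$

and

$$\tau^2-2\tau l-\psi(\tau)\leqslant2\tau^2-\theta-1\leqslant-1 .$$

This route therefore has probability at least $u=\delta^2\gamma\,\Gamma^{-1}\mathrm e^{-b(\theta+s_k)}$.

Let $P$ be the probability of hitting $B_{k'}$ within $3M$ steps, from a given time and state in $B_k$. By Lemmas B.2 and B.4, after $3m$ steps with $0\leqslant m<M$, the chain is in $B_k$ and has not yet hit $B_{k'}$ with probability at least $a-P$. Summing over the block of three steps in which the first hit occurs gives $P\geqslant Mu(a-P)$. Hence $P\geqslant\frac a2\min\{1,Mu\}$. By (B.1), with a new constant,

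$$P\geqslant a\exp\Bigl(-b\Bigl(s_k+\frac1{16|E|}\Bigr)\Bigr).$$

Start from $B_{L/2}=E$ and apply this estimate at successive hitting times. At most $L$ applications lead to $B_{-r}$, so they fit in the available steps. At most $2r/\tau+2$ of them have $s_k>0$, and each $s_k$ is at most $4r\tau$. Thus $\sum s_k\leqslant16r^2$. Once $B_{-r}$ is reached, Lemmas B.2 and B.4 apply to the remaining steps. The phase therefore ends in $B_{-r}$ with probability at least

$$a\,\mathrm e^{-17r^2b}\geqslant aN^{-68r^3/L}. \qquad∎$$

**B.5. End of the proof.** Start the chain in $B_{-r}$. After the initial steps with $\beta_n<\eta\ln N$, it is in $B_{-r}$ with probability at least $\delta^2N^{-2\eta\omega}\geqslant\delta^2N^{-1/L}$. Indeed, the last two of these steps can set $i=j=-r$, and if there are fewer than two, the chain can stay in place.

By Lemmas B.2–B.4, every phase not covered by Lemma B.5 takes each state of $B_{-r}$ into $B_{-r}$ with probability at least $a$. Apply Lemma B.5 to the last phase that it covers, or use the initial bound if there is none. The number of later phases is bounded independently of $N$. Hence $\mathcal M_r(N)\geqslant aN^{-68r^3/L}$, which exceeds $N^{-70r^3/L}$ for large $N$. ∎
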